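\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}

\title{A sharp lower bound for exact subdifferential calculus of convex matrix-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For functions that take values in the symmetric matrices of order $\ell$ and are convex in the L\"{o}wner order, the
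basic rules of subdifferential calculus are in general only inclusions. The sum rule and five other rules can be made
exact by taking an intersection over $\ell - 1$ real parameters. We prove that, if the dimension of the domain is not
restricted, this number cannot be reduced for any of the six rules. The lower bound covers all descriptions built from
the data of the rule and from semidefinite cones by products, linear preimages, duality and nested parametric
intersections, with semialgebraic dependence on the parameters. For the sum rule it is attained by two diagonal
functions whose subdifferentials are a spectrahedral shadow and a parallelotope. The proof rests on a sharp quantitative
extension of a theorem of Scheiderer: such a description of the cone of nonnegative sextic forms in $N \ge 2$ variables
needs exactly $N - 2$ nested parameters. We also show that any one of the exact rules for $\ell = 2$, used repeatedly
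along with products, affine images and affine sections, generates all compact convex semialgebraic sets from polytopes.
\end{abstract}

\section{Introduction}

Subgradients of matrix-valued functions that are convex in the L\"{o}wner order serve to linearise nonsmooth
semidefinite constraints. A calculus for them was developed by Dolgopolik \cite{Dolgopolik}. He proved that on the real
line the subdifferential is an order interval. In several variables he obtained inner estimates of the subdifferential
of a sum, an affine substitution, a congruence, a Hadamard product and a block diagonal function, as well as an inner
estimate by the Clarke subdifferential. He also showed that the estimates for sums, for block diagonal functions and by
the Clarke subdifferential are strict already for the function $\max\{0, 2x\} I_2$.

The failure of the classical formulas leaves room for other exact formulas. On the real line, for instance, the
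subdifferential of a sum is given by two linear matrix inequalities. In several variables one could hope for a larger
system of such inequalities with auxiliary unknowns, or for an intersection over one parameter, as in the sum rule of
Hiriart-Urruty and Phelps \cite{HiriartUrrutyPhelps}. One exact formula is always at hand. For a function $G$ with
values in the matrices of order $\ell$, one can apply the scalar rule to $\langle z, G(\cdot) z \rangle$ separately for
every direction $z$. This gives an intersection over $\ell - 1$ real parameters.

Our purpose is to prove that this number of parameters is optimal. We call the \textit{depth} of a convex set the least
number of nested real parameters needed to build it from semidefinite cones. Finite intersections, closed sums, closed
linear images, linear preimages and duality are free of charge, and there is no limit on the orders of the matrices. An
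intersection or a closed convex hull over one real parameter costs one unit. The dependence on the parameters must be
semialgebraic, but need not be continuous. We show that each of the six operations above raises the depth by at most
$\ell - 1$. Our main result is that for each of them, every $\ell$ and every $k \ge 0$ there is an example, on a space of
sufficiently large dimension, in which the data have depth at most $k$ and the subdifferential has depth exactly
$k + \ell - 1$.

Compact convex sets of depth zero are the compact spectrahedral shadows. The first convex semialgebraic sets that are
not spectrahedral shadows were found by Scheiderer \cite{Scheiderer}. They include the cones of nonnegative sextic forms
in $N \ge 3$ variables. Further examples can be found in \cite{Fawzi,BodirskyKummerThom,Nishijima}. In our terms, these
results say that certain sets have depth at least one. Bodirsky, Kummer and Thom
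\cite[Prop.~3.12]{BodirskyKummerThom} also exclude definitions with universal quantifiers over the coordinates of fixed
spectrahedra. Our parameters are more powerful, since they enter the coefficients, and with enough of them one reaches
every closed convex semialgebraic cone. The hierarchy by block size studied by Averkov \cite{Averkov} lies within depth
zero. We are not aware of an earlier result that gives depth greater than one for any semialgebraic convex set.

On the way to the main result we prove that the cone of nonnegative sextic forms in $N \ge 2$ variables has depth exactly
$N - 2$. The idea of rescaling a polynomial that is not a sum of squares near a generic point is Scheiderer's, and we use
it in the analytic form given by Fawzi \cite{Fawzi}. Two further ingredients are needed to handle parameters. One is an
approximate parametric version of the factorisations of Gouveia, Parrilo and Thomas \cite{GouveiaParriloThomas}. The
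other is a dimension count for isotropic subspaces, which shows that $N - 3$ parameters cannot separate all translates of
the Motzkin polynomial in the way a description would require.

Finally, we determine how much can be expressed by repeated use of an exact rule. For $\ell = 1$ the calculus never
leads out of the class of polytopes. For $\ell = 2$ any one of the six rules, combined with products, affine images and
affine sections, leads from polytopes to all compact convex semialgebraic sets, and to nothing else.

Section~\ref{sect:Prelim} fixes the notation and defines depth. The upper bound is derived in
Section~\ref{sect:Upper}. Nonnegative forms are treated in Section~\ref{sect:Forms}, and the main result,
Theorem~\ref{thrm:Main}, is proved in Section~\ref{sect:Lower}. Section~\ref{sect:OrderTwo} deals with matrices of order
two.

\section{Preliminaries}
\label{sect:Prelim}

All vector spaces are finite dimensional and Euclidean. We write $\Sy^{\ell}$ for the real symmetric matrices of order
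$\ell$ with the inner product $\langle A, B \rangle = \trace(AB)$, $\Sy^{\ell}_+$ for the positive semidefinite cone, and
$\preceq$ for the L\"{o}wner order. Norms of matrices are Frobenius norms. The dual of a cone $K$ is
$K^* = \{ w \mid \langle v, w \rangle \ge 0 \ \forall v \in K \}$.

For $V = (V^{(1)}, \ldots, V^{(d)}) \in (\Sy^{\ell})^d$, $h \in \R^d$, $Z \in \Sy^{\ell}$ and $z \in \R^{\ell}$ put
\[
  V(h) = \sum_{i = 1}^d h^{(i)} V^{(i)}, \quad
  V_Z = \big( \langle Z, V^{(1)} \rangle, \ldots, \langle Z, V^{(d)} \rangle \big), \quad V_z = V_{z z^T}.
\]
For a set $S \subset (\Sy^{\ell})^d$ and a function $F \colon \R^d \to \Sy^{\ell}$ we write
$S_Z = \{ V_Z \mid V \in S \}$ and $F_Z = \langle Z, F(\cdot) \rangle$, and define $S_z$ and $F_z$ accordingly. The
function $F$ is convex if all the functions $F_z$ are convex. Its subdifferential is
\[
  \partial F(x) = \big\{ V \in (\Sy^{\ell})^d \bigm| F(y) - F(x) \succeq V(y - x) \ \forall y \in \R^d \big\}.
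\]
A convex $F$ is locally Lipschitz continuous, and $\partial F(x)$ is a nonempty compact convex set. It contains the
Clarke subdifferential $\partial_{Cl} F(x)$, which is the convex hull of all limits of derivatives $F'(x_n)$ with
$x_n \to x$ \cite[Thms.~1, 2 and 6]{Dolgopolik}.

We use standard facts about semialgebraic sets \cite{BochnakCosteRoy,vandenDries}. A set defined from semialgebraic sets
by a first order formula is semialgebraic (the Tarski--Seidenberg theorem). A semialgebraic family of nonempty sets has
a semialgebraic selection. A semialgebraic function on an open set satisfies a nontrivial polynomial equation and is
continuous outside the zero set of a nonzero polynomial. We also need a known version of Puiseux's theorem with
parameters (cf.~\cite{Pawlucki}), whose short proof we include.

\begin{lemma} \label{lem:Puiseux}
Let $U$ be an open ball and let $\varphi \colon U \times (0, \varepsilon_0) \to \R^m$ be semialgebraic. Then there are an
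open ball $U' \subset U$, a number $\eta_0 > 0$ and integers $\nu \ge 1$, $r \ge 0$ such that
$\eta^r \varphi(\sigma, \eta^{\nu})$ extends from $U' \times (0, \eta_0)$ to an analytic map on
$U' \times (-\eta_0, \eta_0)$.
\end{lemma}

\begin{proof}
The conclusion persists if one shrinks the domain, increases $r$, or multiplies $\nu$ and $r$ by the same positive
integer. Hence the components can be treated one after another, and we may take $m = 1$.

Let $g(\sigma, \varepsilon, y)$ be a nonzero squarefree polynomial vanishing on the graph of $\varphi$. Choose a nonzero
polynomial $h(\sigma, \varepsilon)$, divisible by the leading coefficient $g_0$ and by the discriminant of $g$ with
respect to $y$, such that $\varphi$ is continuous where $h \ne 0$. Write $h = \varepsilon^j h_1$ with
$h_1(\sigma_1, 0) \ne 0$ for some $\sigma_1 \in U$, and take a small complex polydisc centred at $(\sigma_1, 0)$ on which
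$h_1$ has no zeros. Over the part of this polydisc where $\varepsilon \ne 0$ the roots of $g$ form a finite unramified
covering. After a substitution $\varepsilon = \eta^{\nu}$ they therefore become single-valued holomorphic functions of
$(\sigma, \eta)$, $\eta \ne 0$. Since $g_0$ is a power of $\varepsilon$ times a nonvanishing function, the roots
multiplied by a suitable $\eta^r$ are locally bounded and extend holomorphically to $\eta = 0$. For real $\sigma$ and
$\eta > 0$ the continuous function $\varphi(\sigma, \eta^{\nu})$ coincides with one of these pairwise distinct roots.
\end{proof}

Let us now specify the descriptions of convex sets that we allow. By a \textit{family} $(K_s)$ we mean a collection of
closed convex cones in a fixed space, indexed by $s \in \R^m$ for some $m \ge 0$.

\begin{definition}
For $k = 0, 1, \ldots$ let $\mathcal{F}_k$ be the smallest class of families with the following properties.
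\begin{itemize}
\item[(D1)] It contains all constant families $K_s = \Sy^r_+$, $r \ge 1$.

\item[(D2)] If it contains $(K_s)$ and $(L_s)$, and $T(s)$ is a linear map whose entries are semialgebraic functions of
$s$, then it contains $(K_s \times L_s)$, $(K_s^*)$ and the family of preimages $(T(s)^{-1} K_s)$.

\item[(D3)] If $k \ge 1$ and a family $(L_{s, \tau})$, $(s, \tau) \in \R^m \times \R$, belongs to $\mathcal{F}_{k - 1}$,
then $\mathcal{F}_k$ contains the family $K_s = \bigcap_{\tau \in \R} L_{s, \tau}$.
\end{itemize}
The \textit{depth} of a closed convex cone is the least $k$ for which this cone, viewed as a family with $m = 0$, belongs
to $\mathcal{F}_k$. It is $+\infty$ if there is no such $k$. The depth of a nonempty compact convex set $C$ is the depth
of the cone $\widehat{C} = \{ (\lambda, \lambda v) \mid \lambda \ge 0, \ v \in C \}$.
\end{definition}

By induction, every family in $\mathcal{F}_k$ has a semialgebraic graph, and $\mathcal{F}_k$ is stable under
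semialgebraic substitutions $s = \varphi(s')$. In particular, one can add dummy parameters, and
$\mathcal{F}_{k - 1} \subset \mathcal{F}_k$. A finite intersection is a preimage of a product, and
$\cl(TK) = ((T^T)^{-1} K^*)^*$. Thus $\mathcal{F}_k$ is also closed under finite intersections, closures of linear images
and closures of sums. By duality, the intersection in (D3) can be replaced with the closed convex hull of the union.
Every closed convex semialgebraic cone in $\R^n$ has depth at most $n$, being the intersection of the half-spaces that
contain it.

Recall that a \textit{spectrahedral shadow} is a set of the form
\begin{equation} \label{eq:Shadow}
  \{ v \mid \exists y \colon A_0 + A_1(v) + A_2(y) \succeq 0 \},
\end{equation}
where $A_0 \in \Sy^r$ and $A_1$, $A_2$ are linear maps into $\Sy^r$.

\begin{lemma} \label{lem:Operations}
The class of nonempty compact convex sets of depth at most $k$ contains all nonempty compact spectrahedral shadows. It
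is closed under products, affine images, nonempty finite intersections and nonempty preimages under injective affine
maps.
\end{lemma}

\begin{proof}
If a nonempty compact set $C$ is given by \eqref{eq:Shadow}, then $\widehat{C}$ is the projection of the cone
$\{ (\lambda, v, y) \mid \lambda \ge 0, \ \lambda A_0 + A_1(v) + A_2(y) \succeq 0 \}$, because $C$ has no nonzero recession
directions. The cone over $C_1 \times C_2$ is defined by the conditions $(\lambda, v_1) \in \widehat{C}_1$ and
$(\lambda, v_2) \in \widehat{C}_2$. The other operations correspond to linear images, intersections and linear preimages
of the cones.
\end{proof}

Conversely, sets of depth zero are spectrahedral shadows, since the latter class is closed under duality
\cite{GouveiaNetzer}. Our proofs do not use this fact.

\section{Exact calculus rules: upper bound}
\label{sect:Upper}

We consider six rules from \cite[Sects.~5 and 6]{Dolgopolik}. Each of them provides a subset $S$ of the subdifferential
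$\partial G(x)$ of a convex function $G \colon \R^d \to \Sy^{\ell}$. Below $F$ and $F_i$ are convex matrix-valued
functions, $\odot$ is the entrywise product, and matrix operations are applied to each member of a tuple.
\[
\begin{array}{lll}
  \text{(R1)} & G \text{ is arbitrary}, & S = \partial_{Cl} G(x); \\[2pt]
  \text{(R2)} & G = F_1 + F_2, & S = \partial F_1(x) + \partial F_2(x); \\[2pt]
  \text{(R3)} & G(y) = F(Ay + b), & S = \{ h \mapsto V(Ah) \mid V \in \partial F(Ax + b) \}; \\[2pt]
  \text{(R4)} & G = M F M^T, & S = M \partial F(x) M^T; \\[2pt]
  \text{(R5)} & G = M \odot F, \ M \succeq 0, & S = M \odot \partial F(x); \\[2pt]
  \text{(R6)} & G = \diag(F_1, \ldots, F_r), & S = \diag(\partial F_1(x), \ldots, \partial F_r(x)).
\end{array}
\]
The matrices $A$ in (R3) and $M$ in (R4) may be rectangular. An \textit{instance of order} $\ell$ of a rule is a choice of
the functions, the matrices and the points in it for which $G$ takes values in $\Sy^{\ell}$. The \textit{data} of an
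instance are the subdifferentials that occur in the expression for $S$. For example, the data of (R2) are
$\partial F_1(x)$ and $\partial F_2(x)$, and the only datum of (R1) is $\partial_{Cl} G(x)$.

The next lemma is a known type of result for convex vector-valued functions (see \cite{Zowe,LucTanTinh}).

\begin{lemma} \label{lem:Scalarisation}
If $F$ is convex and $Z \succeq 0$, then $(\partial_{Cl} F(x))_Z = (\partial F(x))_Z = \partial F_Z(x)$.
\end{lemma}

\begin{proof}
Each of the three convex sets is contained in the next one. By Clarke's gradient formula
\cite[Thm.~2.5.1]{Clarke}, $\partial F_Z(x)$ is the convex hull of the limits of $\nabla F_Z(x_n)$, where $x_n \to x$
avoids any prescribed null set. Take for this null set the points at which $F$ is not differentiable. The derivatives
$F'(x_n)$ are bounded, so every such limit has the form $V_Z$ with $V \in \partial_{Cl} F(x)$.
\end{proof}

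Together with the scalarisation used in \cite[Lemma~2]{Dolgopolik}, this turns all six inclusions into equalities.

\begin{proposition} \label{prp:Upper}
For any instance of order $\ell$ of any of the rules (R1)--(R6) one has
\begin{equation} \label{eq:ExactRule}
  \partial G(x) = \bigcap_{t \in \R^{\ell - 1}} \big\{ V \in (\Sy^{\ell})^d \bigm| V_{(1, t)} \in S_{(1, t)} \big\}.
\end{equation}
If the data have depth at most $k$, then $\depth \partial G(x) \le k + \ell - 1$.
\end{proposition}

\begin{proof}
We claim that $S_z = \partial G_z(x)$ for all $z \in \R^{\ell}$. For (R1) this is Lemma~\ref{lem:Scalarisation}. For (R2),
(R3) and (R6) it follows from that lemma and the sum and chain rules for finite real-valued convex functions. For (R4)
and (R5) apply the lemma with $Z = M^T z z^T M$ and $Z = M \odot z z^T$, respectively.

Thus $V$ belongs to the right-hand side of \eqref{eq:ExactRule} if and only if for every $y$ the quadratic form of the
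matrix $G(y) - G(x) - V(y - x)$ is nonnegative at all vectors $(1, t)$. By homogeneity and continuity this means that
$V \in \partial G(x)$.

The set $S$ is an affine image of the product of the data, so $\depth S \le k$. Put
$T(t)(\lambda, V) = (\lambda, V_{(1, t)})$. The cone $T(t) \widehat{S}$ is closed, since it is the cone over the compact
set $S_{(1, t)}$. By \eqref{eq:ExactRule}, the cone over $\partial G(x)$ equals
$\bigcap_t T(t)^{-1} (T(t) \widehat{S})$. Indeed, for $\lambda = 0$ the conditions $V_{(1, t)} = 0$ force $V = 0$. It
remains to apply (D3) $\ell - 1$ times.
\end{proof}

\section{Depth of the cone of nonnegative forms}
\label{sect:Forms}

We first derive a necessary condition for a cone to have depth at most $k$. A semidefinite representation of a cone $K$
yields a factorisation $\langle v, w \rangle = \langle A(v), B(w) \rangle$ on $K \times K^*$ with positive semidefinite
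factors \cite{GouveiaParriloThomas}. In the presence of parameters we keep only a two-sided estimate. It is symmetric in
$K$ and $K^*$, and its additive error removes the need for constraint qualifications.

\begin{lemma} \label{lem:Factorisation}
Let $(K_s) \in \mathcal{F}_k$. Then there are $c \in (0, 1]$, $r \ge 1$ and semialgebraic maps $A(s, \delta, t, v)$ and
$B(s, \delta, t, w)$ with values in $\Sy^r_+$, defined for all $s$, all $\delta > 0$, all $t \in \R^k$, and all
$v \in K_s$, $w \in K_s^*$ of norm at most one, such that
\begin{equation} \label{eq:Factorisation}
  c \langle v, w \rangle - \delta \le \sup_{t \in \R^k} \langle A(s, \delta, t, v), B(s, \delta, t, w) \rangle
  \le \langle v, w \rangle + \delta.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$ and, for fixed $k$, on the construction of the family. For $K_s = \Sy^r_+$ take $A = v$ and
$B = w$. To pass to the dual family, exchange $A$ and $B$. For a product take block diagonal sums of the maps of the two
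factors, with $\delta / 2$ in place of $\delta$. The supremum of a sum of two nonnegative functions lies between half the
sum of their suprema and the whole sum, so \eqref{eq:Factorisation} holds with $c = \min\{ c_1, c_2 \} / 2$.

In the remaining two cases $A'$, $B'$ and $c'$ denote the objects already constructed for the family $L$.

\textit{Preimages.} Let $K_s = T(s)^{-1} L_s$, so that $K_s^* = \cl(T(s)^T L_s^*)$. For fixed $s$ and $\delta$, the
compactness of the unit ball of $K_s^*$ gives $\rho \ge \max\{ 1, \| T(s) \| \}$ such that for every $w$ in this ball
there is $w' \in L_s^*$ with
\[
  \| w' \| \le \rho, \quad \| w - T(s)^T w' \| < \delta / 2.
\]
Choose $\rho$ semialgebraically as a function of $(s, \delta)$ alone, and then choose $w'$ semialgebraically as a function
of $(s, \delta, w)$. With $\delta' = \delta / (2 \rho^2)$ put
\[
  A = \rho A'(s, \delta', t, T(s) v / \rho), \quad B = \rho B'(s, \delta', t, w' / \rho).
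\]
Then $\sup_t \langle A, B \rangle$ lies between $c' \langle T(s) v, w' \rangle - \delta / 2$ and
$\langle T(s) v, w' \rangle + \delta / 2$. As $\langle T(s) v, w' \rangle$ differs from $\langle v, w \rangle$ by less than
$\delta / 2$, we get \eqref{eq:Factorisation} with $c = c'$.

\textit{Intersections.} Let $K_s = \bigcap_{\tau} L_{s, \tau} \subset \R^n$ with $(L_{s, \tau}) \in \mathcal{F}_{k - 1}$.
Then $K_s^*$ is the closed convex hull of $\bigcup_{\tau} L_{s, \tau}^*$. By Carath\'{e}odory's theorem and compactness
there is $\rho \ge 1$ such that for every $w$ in the unit ball of $K_s^*$ there are $\tau_1, \ldots, \tau_n \in \R$ and
$w_i \in L_{s, \tau_i}^*$ with
\[
  \| w_i \| \le \rho, \quad \| w - (w_1 + \ldots + w_n) \| < \delta / 2.
\]
Again choose $\rho$ semialgebraically in $(s, \delta)$, and then $\tau_i$, $w_i$ semialgebraically in $(s, \delta, w)$.
For $t = (\tau, t') \in \R \times \R^{k - 1}$ and $\delta' = \delta / (2 n \rho)$ put
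\[
  A = A'((s, \tau), \delta', t', v), \quad
  B = \rho \sum_{i \colon \tau_i = \tau} B'((s, \tau), \delta', t', w_i / \rho),
\]
where an empty sum is zero. All the numbers $\langle v, w_i \rangle$ are nonnegative, whence
\[
  \langle A, B \rangle \le \sum_{i = 1}^n \langle v, w_i \rangle + n \rho \delta' \le \langle v, w \rangle + \delta.
\]
For some $i$ one has $\langle v, w_i \rangle \ge (\langle v, w \rangle - \delta / 2) / n$. Taking $\tau = \tau_i$ and the
supremum over $t'$, we obtain
\[
  \sup_t \langle A, B \rangle \ge c' \langle v, w_i \rangle - \rho \delta' \ge \frac{c'}{n} \langle v, w \rangle - \delta.
\]
This is \eqref{eq:Factorisation} with $c = c' / n$.
\end{proof}

We will test \eqref{eq:Factorisation} on the Motzkin polynomial \cite{Motzkin}
\[
  \Theta(w) = w_1^4 w_2^2 + w_1^2 w_2^4 - 3 w_1^2 w_2^2 + 1,
\]
which is nonnegative by the inequality of arithmetic and geometric means. The following is a variant of the usual
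proof that it is not a sum of squares.

\begin{lemma} \label{lem:Motzkin}
If a polynomial $g$ satisfies $g^2 \le \Theta$ on $\R^2$, then $g(0) = 0$.
\end{lemma}

\begin{proof}
The degree of $g$ is at most three. On both coordinate axes $g$ is bounded and hence constant. Therefore
$g(w) = g(0) + w_1 w_2 (c_0 + c_1 w_1 + c_2 w_2)$, and $g(0)$ is the mean of the values of $g$ at the four points
$(\pm 1, \pm 1)$. These points are zeros of $\Theta$, and thus of $g$.
\end{proof}

Denote by $P_N$ the cone of nonnegative forms of degree six in $N$ variables.

\begin{theorem} \label{thrm:Forms}
For every $N \ge 2$ one has $\depth P_N \ge N - 2$.
\end{theorem}

\begin{proof}
We may assume that $n = N - 1 \ge 2$. Identify $P_N$ with the cone of nonnegative polynomials of degree at most six on
$\R^n$, and suppose that its depth is $k \le n - 2$.

\textit{Step 1. Test polynomials.} Let $\sigma = (a, \Pi)$ range over the open unit ball $U$ of
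$\R^n \times \R^{2 \times n} = \R^{3n}$. For $0 < \varepsilon < 1$ put
\[
  p_{\sigma, \varepsilon}(x) = \varepsilon^6 \, \Theta\big( \Pi(x - a) / \varepsilon \big).
\]
These polynomials belong to $P_N$, and the evaluations at points $x$ with $\| x \| \le 1$ belong to $P_N^*$. The norms of
both are bounded by a constant $R$. Divide them by $R$, apply Lemma~\ref{lem:Factorisation} with
$\delta = \varepsilon^7 / R^2$, and multiply both factors by $R$. We get semialgebraic positive semidefinite matrices
$A(\varepsilon, t, \sigma)$ and $B(\varepsilon, t, x)$ such that
\[
  c \, p_{\sigma, \varepsilon}(x) - \varepsilon^7
  \le \sup_{t \in \R^k} \langle A(\varepsilon, t, \sigma), B(\varepsilon, t, x) \rangle
  \le p_{\sigma, \varepsilon}(x) + \varepsilon^7.
\]
Note that $p_{\sigma, \varepsilon}(a) = \varepsilon^6$. Hence for $\varepsilon < c / 2$ there is a semialgebraic choice
$t = \tau(\sigma, \varepsilon) \in \R^k$ for which the inner product at $x = a$ is at least $c \varepsilon^6 / 2$. Define
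the semialgebraic maps
\[
  \alpha(\sigma, \varepsilon) = A(\varepsilon, \tau(\sigma, \varepsilon), \sigma)^{1/2}, \quad
  \beta(\sigma, \varepsilon) = B(\varepsilon, \tau(\sigma, \varepsilon), a)^{1/2}.
\]
Since $\langle A, B \rangle = \| A^{1/2} B^{1/2} \|^2$, for all $\sigma$ and $\sigma' = (a', \Pi')$ in $U$ we have
\begin{gather}
  \| \alpha(\sigma, \varepsilon) \beta(\sigma, \varepsilon) \|^2 \ge c \varepsilon^6 / 2, \label{eq:Diagonal}
  \\
  \tau(\sigma, \varepsilon) = \tau(\sigma', \varepsilon) \implies
  \| \alpha(\sigma, \varepsilon) \beta(\sigma', \varepsilon) \|^2 \le p_{\sigma, \varepsilon}(a') + \varepsilon^7.
  \label{eq:Fibre}
\end{gather}

\textit{Step 2. The limit of the level sets of $\tau$.} By Lemma~\ref{lem:Puiseux}, after shrinking $U$ to a smaller ball
and reducing the range of $\varepsilon$ we can assume that $\tau$ is analytic. Let $Q(\sigma, \varepsilon)$ be the
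orthogonal projector of $\R^{3n}$ onto $\ker D_{\sigma} \tau(\sigma, \varepsilon)$; for $k = 0$ it is the identity. The map
$Q$ is semialgebraic. Apply Lemma~\ref{lem:Puiseux} to $(\alpha, \beta, Q)$, shrink $U$ again, and write
$\varepsilon = \eta^{\nu}$ from now on. Then $\eta^r \alpha$, $\eta^r \beta$ and $\eta^r Q$ are analytic in $(\sigma, \eta)$
on $U \times (-\eta_0, \eta_0)$. As $Q$ is bounded, it has an analytic extension $Q_{\eta}(\sigma)$ itself. The values of
this extension are orthogonal projectors. Their rank equals their trace, so it is constant, and it is at least
\begin{equation} \label{eq:Rank}
  3n - k \ge 2n + 2.
\end{equation}

Let $Y_1, \ldots, Y_{3n}$ be the columns of $Q_{\eta}$, viewed as vector fields on $U$. For $\eta > 0$ they annihilate
$\tau(\cdot, \eta^{\nu})$, and so do their Lie brackets. Hence $(I - Q_{\eta}) [Y_i, Y_j] = 0$ for $\eta > 0$, and by
continuity also for $\eta = 0$. By the Frobenius theorem there is a submanifold $\Lambda \subset U$ whose tangent space
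at each of its points $\sigma$ is the range of $Q_0(\sigma)$.

\textit{Step 3. A nondegenerate point.} We claim that there are a point $\sigma_0 = (a_0, \Pi_0) \in \Lambda$ and tangent
vectors $v_i = (\dot{a}_i, \dot{\Pi}_i)$, $i = 1, 2$, to $\Lambda$ at $\sigma_0$ such that
\begin{equation} \label{eq:Transversal}
  \Pi_0 \dot{a}_1 = (1, 0), \quad \Pi_0 \dot{a}_2 = (0, 1).
\end{equation}
Let $\pi_1$, $\pi_2$ be the rows of $\Pi$, and consider the one-forms $\theta_i = \langle \pi_i, da \rangle$ on $\Lambda$.
If the claim is false, then they are linearly dependent at every point. After exchanging the indices, if necessary, we
find a nonempty open part of $\Lambda$ and a smooth function $\mu$ on it with $\theta_1 + \mu \theta_2 = 0$. Put
$\xi = \pi_1 + \mu \pi_2$. Then $\sum_j \xi^{(j)} da^{(j)} = 0$ on this part, and exterior differentiation gives
\[
  \sum_{j = 1}^n d\xi^{(j)} \wedge da^{(j)} = 0.
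\]
Thus the range of the differential of the map $(a, \xi)$ is an isotropic subspace for the standard symplectic form on
$\R^{2n}$, and has dimension at most $n$. The inclusion of our part of $\Lambda$ into $\R^{3n}$ is the map
$(a, \xi - \mu \pi_2, \pi_2)$, which is a smooth function of $(a, \xi)$, $\mu$ and $\pi_2$. Consequently,
$\dim \Lambda \le n + 1 + n$. This contradicts \eqref{eq:Rank} and proves the claim.

\textit{Step 4. Rescaling.} For small $u \in \R^2$ and small $\eta$ let $\gamma(u, \eta)$ be the value at time one of the
solution of
\[
  \dot{\sigma} = Q_{\eta}(\sigma) (u_1 v_1 + u_2 v_2), \quad \sigma(0) = \sigma_0.
\]
The map $\gamma$ is analytic near the origin, $\gamma(0, \eta) = \sigma_0$, and its partial derivative in $u_i$ at the
origin is $v_i$. Denote the first component of $\gamma$ by $a(u, \eta) \in \R^n$. By \eqref{eq:Transversal}, for every
fixed $w \in \R^2$ one has
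\begin{equation} \label{eq:BlowUp}
  \eta^{-\nu} \, \Pi_0 \big( a(\eta^{\nu} w, \eta) - a_0 \big) \to w \quad \text{as } \eta \to +0.
\end{equation}
For $\eta > 0$ the function $\tau(\cdot, \eta^{\nu})$ is constant along the trajectories. Hence \eqref{eq:Fibre} applies to
$\sigma = \sigma_0$ and $\sigma' = \gamma(u, \eta)$.

The matrix-valued function
\[
  \Gamma(u, \eta) = \eta^{2r} \alpha(\sigma_0, \eta^{\nu}) \, \beta(\gamma(u, \eta), \eta^{\nu})
\]
is analytic near the origin. Substituting $u = \eta^{\nu} w$ into its Taylor series, we get
$\Gamma(\eta^{\nu} w, \eta) = \sum_{j \ge 0} \Gamma_j(w) \eta^j$ for each fixed $w$ and all small $\eta$, where the entries
of every $\Gamma_j$ are polynomials. Put $J = 2r + 3 \nu$. From \eqref{eq:Fibre} and \eqref{eq:BlowUp} it follows that
\[
  \limsup_{\eta \to +0} \big\| \eta^{-J} \Gamma(\eta^{\nu} w, \eta) \big\|^2 \le \Theta(w) \quad \forall w \in \R^2.
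\]
Therefore $\Gamma_j = 0$ for $j < J$, and $\| \Gamma_J \|^2 \le \Theta$ on $\R^2$. Lemma~\ref{lem:Motzkin}, applied to each
entry, yields $\Gamma_J(0) = 0$. On the other hand, \eqref{eq:Diagonal} gives $\| \Gamma_J(0) \|^2 \ge c / 2$. This
contradiction completes the proof.
\end{proof}

\section{Exact calculus rules: lower bound}
\label{sect:Lower}

All our examples come from a scalar function multiplied by the identity matrix, as does \cite[Example~2]{Dolgopolik}. Let
$C \subset \R^m$ be a nonempty compact convex set, and let $f(y) = \max_{v \in C} \langle v, y \rangle$ be its support
function, so that $\partial f(0) = C$. Directly from the definition of the subdifferential,
\[
  C^{[\ell]} := \partial (f I_{\ell})(0)
  = \big\{ V \in (\Sy^{\ell})^m \bigm| V_z \in C \text{ for all unit vectors } z \big\}.
\]
This is the real version of the $\ell$-th level of the maximal matrix convex set over $C$ from
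\cite{DavidsonDorOnShalitSolel}. Let us show that each of the six rules, if exact, has to compute it.

\begin{lemma} \label{lem:Reduction}
For every $C$ and $\ell$, each of the rules (R1)--(R6) has an instance of order $\ell$, with $x = 0$ and positively
homogeneous functions, such that
\begin{enumerate}
\item every datum is affinely isomorphic to a product of copies of $C$ and segments;
\item $C^{[\ell]}$ is affinely isomorphic to the intersection of $\partial G(0)$ with a linear subspace.
\end{enumerate}
For (R2) both summands are diagonal, $\partial F_1(0)$ is affinely isomorphic to $C^{\ell}$, and $\partial F_2(0)$ is a
parallelotope.
\end{lemma}

\begin{proof}
We begin with an observation. Let $F = \diag(g_1 \circ T_1, \ldots, g_r \circ T_r)$, where the $g_i$ are sublinear and the
$T_i$ are linear maps such that $\ker T_i + \ker T_j$ is the whole domain for $i \ne j$. Then all subgradients of $F$ at
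zero are diagonal, so that
\begin{equation} \label{eq:Rigid}
  \partial F(0) \cong T_1^T \partial g_1(0) \times \ldots \times T_r^T \partial g_r(0).
\end{equation}
Indeed, let $V \in \partial F(0)$ and $h \in \ker T_i$. The matrices $F(\pm h) \mp V(h)$ are positive semidefinite, and
their $i$-th diagonal entries are $\mp V(h)_{ii}$. Hence these entries vanish, and so do the $i$-th rows. For $j \ne i$
the linear form $V(\cdot)_{ij}$ therefore vanishes on $\ker T_i$. By symmetry it vanishes on $\ker T_j$, so it is zero.

For (R1) and (R6) take $G = f I_{\ell} = \diag(f, \ldots, f)$. Its Clarke subdifferential at zero consists of the tuples
$(v^{(1)} I_{\ell}, \ldots, v^{(m)} I_{\ell})$ with $v \in C$.

For (R3) take $F(y_1, \ldots, y_{\ell}) = \diag(f(y_1), \ldots, f(y_{\ell}))$, $Ay = (y, \ldots, y)$ and $b = 0$. Then
$G = f I_{\ell}$, and $\partial F(0) \cong C^{\ell}$ by \eqref{eq:Rigid}.

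For (R5) take $M = I_{\ell}$ and $F = f e e^T$ with $e = (1, \ldots, 1)$. Again $G = f I_{\ell}$. An invertible congruence
preserves the L\"{o}wner order and turns $F$ into $\diag(f, 0, \ldots, 0)$. Hence $\partial F(0) \cong C$ by
\eqref{eq:Rigid} with $T_2 = \ldots = T_{\ell} = 0$.

For (R2) let $L > 0$ be a Lipschitz constant of $f$ with respect to the norm $\| \cdot \|_1$. For
$(y_0, y_1, \ldots, y_{\ell}) \in (\R^m)^{\ell + 1}$ put
\begin{equation} \label{eq:Summands}
\begin{split}
  F_1 &= \diag\big( f(y_1), \ldots, f(y_{\ell}) \big),
  \\
  F_2 &= L \diag\big( \| y_1 - y_0 \|_1, \ldots, \| y_{\ell} - y_0 \|_1 \big).
\end{split}
\end{equation}
Any two of the $2 \ell$ linear maps $y_i$ and $y_i - y_0$, $1 \le i \le \ell$, are jointly surjective onto
$\R^m \times \R^m$, so their kernels span the domain. By \eqref{eq:Rigid}, $\partial F_1(0) \cong C^{\ell}$ and
$\partial F_2(0) \cong [-L, L]^{m \ell}$. The function $G = F_1 + F_2$ satisfies $G \succeq f(y_0) I_{\ell}$, with equality
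when all $y_i$ equal $y_0$. Thus a linear map of the form $(y_0, \ldots, y_{\ell}) \mapsto V(y_0)$ belongs to
$\partial G(0)$ if and only if $V \in C^{[\ell]}$.

For (R4) write the same $G$ as $M F M^T$ with $F = \diag(F_1, F_2)$ and $M = (I_{\ell} \ I_{\ell})$. By \eqref{eq:Rigid},
$\partial F(0) \cong C^{\ell} \times [-L, L]^{m \ell}$.
\end{proof}

It remains to find a set $C$ of small depth for which $C^{[\ell]}$ encodes nonnegative forms in many variables. Denote by
$H_j$ the space of forms of degree $j$ in $X \in \R^N$, with the $L^2$ norm on the unit sphere. Let
$\Sigma \subset H_{10}$ be the cone of sums of squares. It is closed and is a linear image of a semidefinite cone, so it
has depth zero. A nonnegative form is a sum of squares on every plane through the origin. The next lemma extends this
certificate to the whole space at the cost of a uniform quadratic penalty.

\begin{lemma} \label{lem:Penalty}
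For every $N \ge 2$ there is $\kappa > 0$ such that
\[
  \| X \|^4 p(X) + \kappa \dist(X, W)^2 \| X \|^8 \in \Sigma
\]
for all $p \in P_N$ with $\| p \| \le 1$ and all two-dimensional subspaces $W \subset \R^N$.
\end{lemma}

\begin{proof}
By orthogonal invariance we may assume that $X = (\xi, \zeta) \in \R^2 \times \R^{N - 2}$ and $W = \{ \zeta = 0 \}$. All
constants below depend only on $N$. Write $p = p_0(\xi) + \langle b(\xi), \zeta \rangle + \ldots$, where the omitted
monomials have degree at least two in $\zeta$. There is $\kappa_1 > 0$ such that for $\| \xi \| = 1$ and
$\| \zeta \| \le 1$ one has
\[
  \| b(\xi) \| \le 2 \kappa_1, \quad
  0 \le p(\xi, \zeta) \le p_0(\xi) + \langle b(\xi), \zeta \rangle + \kappa_1 \| \zeta \|^2.
\]
The choice $\zeta = - b(\xi) / (2 \kappa_1)$ gives Glaeser's inequality $\| b(\xi) \|^2 \le 4 \kappa_1 p_0(\xi)$
(cf.~\cite{Glaeser}). Hence the binary form $s = \| \xi \|^4 p_0 - \| b \|^2 / (4 \kappa_1)$ of degree ten is nonnegative,
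and so it is a sum of squares. We have
\[
  \| X \|^4 p = s(\xi) + \Big\| \frac{b(\xi)}{2 \sqrt{\kappa_1}} + \sqrt{\kappa_1} \| \xi \|^4 \zeta \Big\|^2 + R(X),
\]
where $R \in H_{10}$ has bounded coefficients and all its monomials have degree at least two in $\zeta$.

Each of these monomials is a product $m_1 m_2$ of two monomials of degree five, each divisible by a coordinate of
$\zeta$. The forms $m_1^2 + m_2^2 \pm 2 m_1 m_2$ are squares. The form $\| \zeta \|^2 \| X \|^8$ is a linear combination,
with coefficients at least one, of the squares of all monomials of degree five that are divisible by a coordinate of
$\zeta$. Therefore $R + \kappa \| \zeta \|^2 \| X \|^8 \in \Sigma$ for a sufficiently large constant $\kappa$.
\end{proof}

\begin{proposition} \label{prp:Encoding}
Let $k \ge 0$, $\ell \ge 1$ and $N = k + \ell + 1$. There is a nonempty compact convex set $C$ such that $\depth C \le k$
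and $\depth P_N \le \depth C^{[\ell]}$. For $k = 0$ this set is a spectrahedral shadow.
\end{proposition}

\begin{proof}
Split the variables as $X = (X', X'') \in \R^{\ell} \times \R^{k + 1}$, and put
$\Delta(Y, z) = \| Y \|^2 \| z \|^2 - \langle Y, z \rangle^2$. For unit vectors $z \in \R^{\ell}$ and
$\omega \in \R^{k + 1}$ the plane $W_{z, \omega} = \R z \times \R \omega$ satisfies
\begin{equation} \label{eq:Planes}
  \dist(X, W_{z, \omega})^2 = \Delta(X', z) + \Delta(X'', \omega),
\end{equation}
and these planes cover $\R^N$.

Identify $H_{10}$ with $\R^m$. A tuple $V \in (\Sy^{\ell})^m$ is then the same as a homogeneous quadratic map
$z \mapsto V_z$ from $\R^{\ell}$ to $H_{10}$. With $\kappa$ from Lemma~\ref{lem:Penalty}, define an injective affine map
$p \mapsto V^p$ from $H_6$ to $(\Sy^{\ell})^m$ by
\[
  V^p_z = \| z \|^2 \| X \|^4 p(X) + \kappa \Delta(X', z) \| X \|^8.
\]
Choose $\rho > 0$ such that $\| V^p_z \| \le \rho$ whenever $\| p \| \le 1$ and $\| z \| = 1$. Put
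\[
  C = \big\{ q \in H_{10} \bigm| \| q \| \le \rho, \ \
  q + \kappa \Delta(X'', \omega) \| X \|^8 \in \Sigma \text{ for all unit vectors } \omega \big\}.
\]
This is a compact convex set containing zero. Since $\Sigma$ is closed, it is enough to test the vectors $\omega$
proportional to $(1, t)$, $t \in \R^k$. Thus $\widehat{C}$ is the intersection over $t \in \R^k$ of the cones
\[
  \big\{ (\lambda, q) \bigm| \| q \| \le \rho \lambda, \ \
  (1 + \| t \|^2) q + \lambda \kappa \Delta(X'', (1, t)) \| X \|^8 \in \Sigma \big\},
\]
which form a family from $\mathcal{F}_0$. Hence $\depth C \le k$. If $k = 0$, then $\Delta(X'', \omega) = 0$, and $C$ is
the intersection of $\Sigma$ with a ball, which is a spectrahedral shadow.

Let $\| p \| \le 1$. By \eqref{eq:Planes}, the inclusion $V^p \in C^{[\ell]}$ means that
\[
  \| X \|^4 p(X) + \kappa \dist(X, W_{z, \omega})^2 \| X \|^8 \in \Sigma
  \quad \text{for all unit vectors } z, \omega.
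\]
If $p \in P_N$, this holds by Lemma~\ref{lem:Penalty}. Conversely, it implies that $p \ge 0$ on all the planes
$W_{z, \omega}$, and hence everywhere. So the set $\{ p \in P_N \mid \| p \| \le 1 \}$ is the intersection of the unit ball
with the preimage of $C^{[\ell]}$ under the map $p \mapsto V^p$. By Lemma~\ref{lem:Operations} its depth is at most that
of $C^{[\ell]}$. Finally, $P_N$ is the image of the cone over this set under the projection $(\lambda, p) \mapsto p$.
\end{proof}

Taking $\ell = 1$, so that $C^{[\ell]} = C$, we see that Theorem~\ref{thrm:Forms} is sharp.

\begin{corollary}
For every $N \ge 2$ one has $\depth P_N = N - 2$.
\end{corollary}

We can now prove the main result.

\begin{theorem} \label{thrm:Main}
Let $k \ge 0$ and $\ell \ge 1$. Each of the rules (R1)--(R6) has an instance of order $\ell$, with $x = 0$ and positively
homogeneous functions on spaces whose dimensions depend on $k$ and $\ell$, such that all the data have depth at most $k$
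and
\[
  \depth \partial G(0) = k + \ell - 1.
\]
For the sum rule one can take $F_1$ and $F_2$ diagonal, with $\partial F_2(0)$ a parallelotope and, if $k = 0$, with
$\partial F_1(0)$ a spectrahedral shadow.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:Reduction} to the set $C$ from Proposition~\ref{prp:Encoding}. By Lemma~\ref{lem:Operations} the data
have depth at most $k$, and $\depth C^{[\ell]} \le \depth \partial G(0)$. Theorem~\ref{thrm:Forms} and
Propositions~\ref{prp:Encoding} and \ref{prp:Upper} now give
\[
  k + \ell - 1 \le \depth P_{k + \ell + 1} \le \depth C^{[\ell]} \le \depth \partial G(0) \le k + \ell - 1.
\]
The last assertion follows from the last assertions of Lemma~\ref{lem:Reduction} and Proposition~\ref{prp:Encoding}.
\end{proof}

\begin{remark}
A formula that starts from cones of depth at most $k$ and uses the operations (D2) and (D3), with at most $j$ nested
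parameters, produces a cone of depth at most $k + j$. So every exact formula of this kind for the instance in
Theorem~\ref{thrm:Main} has $j \ge \ell - 1$, even if it is tailored to that instance. Since $k$ is arbitrary, it does not
help to allow any fixed finite collection of closed convex semialgebraic cones besides the semidefinite ones. Nor does it
help to use approximate subdifferentials at $x = 0$ as data. For a positively homogeneous $F$ and any $E \succeq 0$, the
inequality $F(y) + E \succeq V(y)$ holds for all $y$ exactly when $V \in \partial F(0)$.
\end{remark}

\begin{remark}
Both restrictions in our results are needed in some form. Without regularity in the parameters, a bijection between $\R$
and $\R^{\ell - 1}$ would reduce \eqref{eq:ExactRule} to one parameter for $\ell \ge 2$. The dimension $d$ of the domain
must also grow. Indeed, $\partial G(x)$ is defined by the inequalities $V(h) \preceq G'(x; h)$, $h \in \R^d$. If this set
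is semialgebraic, then so is the directional derivative $G'(x; \cdot)$ by Lemma~\ref{lem:Scalarisation}, and
$\depth \partial G(x) \le d$. We have not tried to minimise $d$.
\end{remark}

\begin{example}
Let $\ell = 2$ and $k = 0$. Up to scaling, $C \subset \R^{66}$ is then the set of ternary forms of degree ten that are sums
of squares and have norm at most one. The functions \eqref{eq:Summands} are diagonal matrices of order two, and their
subdifferentials at zero are affinely isomorphic to $C \times C$ and to a cube. Yet $\partial (F_1 + F_2)(0)$ has depth one.
By Lemma~\ref{lem:Operations}, no finite system of linear matrix inequalities with auxiliary unknowns describes it. Thus
the description by an order interval in \cite[Thm.~4]{Dolgopolik} has no semidefinite analogue valid in all dimensions,
even for such sums.
\end{example}

\section{Exact calculus rules: matrices of order two}
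\label{sect:OrderTwo}

For $\ell = 2$ a single application of a rule raises the depth by at most one. Let us find out what repeated applications
can produce. Call a class $\mathcal{C}$ of nonempty compact convex sets \textit{admissible} if it contains all polytopes
and is closed under products, affine images and nonempty intersections with affine subspaces. Say that $\mathcal{C}$ is
\textit{stable in order} $\ell$ under a rule if $\partial G(x) \in \mathcal{C}$ for every instance of order $\ell$ whose
data belong to $\mathcal{C}$. By \eqref{eq:ExactRule}, every admissible class is stable in order one under all six rules.

\begin{theorem} \label{thrm:Universal}
For each of the rules (R1)--(R6), the smallest admissible class that is stable in order two under this rule is the class
of all nonempty compact convex semialgebraic sets.
\end{theorem}

\begin{proof}
The latter class is admissible and stable by \eqref{eq:ExactRule} and the Tarski--Seidenberg theorem. Let $\mathcal{C}$ be
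any admissible class that is stable in order two under the given rule. By Lemma~\ref{lem:Reduction},
\begin{equation} \label{eq:Stable}
  C \in \mathcal{C} \implies C^{[2]} \in \mathcal{C}.
\end{equation}
Also, for $C_1, C_2 \in \mathcal{C}$ and an affine map $T$ one has
\begin{equation} \label{eq:Pullback}
  \{ v \in C_1 \mid T v \in C_2 \} \in \mathcal{C}
\end{equation}
whenever this set is nonempty, because it is a projection of a section of $C_1 \times C_2$. In particular, $\mathcal{C}$
is closed under nonempty finite intersections.

\textit{Step 1. Polynomial maps.} For $t \in \R^n$ put $\Omega(t) = \prod_i (1 + t_i^2)$. For $C \subset \R^m$ let $E_n(C)$
be the set of polynomial maps $q \colon \R^n \to \R^m$ of degree at most two in each variable such that
$q(t) / \Omega(t) \in C$ for all $t$. Then $E_0(C) = C$. Write a map of $n + 1$ variables as
$V_{11}(t) + 2 \tau V_{12}(t) + \tau^2 V_{22}(t)$. It belongs to $E_{n + 1}(C)$ if and only if
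$V_{(1, \tau)} / (1 + \tau^2) \in E_n(C)$ for all $\tau$. By continuity, this identifies $E_{n + 1}(C)$ with
$E_n(C)^{[2]}$. Thus \eqref{eq:Stable} implies that $E_n(C) \in \mathcal{C}$ for all $n$ and all $C \in \mathcal{C}$.

\textit{Step 2. Powers.} We use the standard device of repeated squaring \cite{BenTalNemirovski}. Let
$D_j = \{ (a, g) \in [0, 1]^2 \mid a^{2^j} \le g \}$. A point of the square $[0, 1]^2$ belongs to $D_1$ if and only if
\[
  \begin{pmatrix} 1 & a \\ a & g \end{pmatrix} \in [0, 2]^{[2]} = \{ V \in \Sy^2 \mid 0 \preceq V \preceq 2 I_2 \}.
\]
Moreover, $(a, g) \in D_{j + 1}$ if and only if $(a, b) \in D_j$ and $(b, g) \in D_1$ for some $b$. By \eqref{eq:Stable}
and \eqref{eq:Pullback}, all the sets $D_j$ belong to $\mathcal{C}$. For $\mu = 2^j$ and any $R, \gamma > 0$ so does
\begin{equation} \label{eq:Cusp}
  D = \big\{ (a, g) \in [-R, R] \times [0, R] \bigm| \max\{ a, 0 \}^{\mu} \le \gamma g \big\}.
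\end{equation}
Indeed, take $R' \ge R$ with $(R')^{\mu} \ge \gamma R$. A point of the rectangle lies in $D$ if and only if there is
$b \in [0, 1]$ with $a \le R' b$ and $(b, \gamma g / (R')^{\mu}) \in D_j$.

\textit{Step 3. General sets.} Let $K$ be a compact convex semialgebraic set with more than one point. After an affine
isomorphism we may assume that $K \subset \R^m$ has zero as an interior point. Its polar is compact and semialgebraic. By
the finiteness theorem \cite[Thm.~2.7.2]{BochnakCosteRoy}, the polar is a finite union of nonempty sets of the form
\[
  Y = \{ u \in \R^m \mid g_1(u) \ge 0, \ldots, g_r(u) \ge 0 \}
\]
with polynomials $g_i$. Let $P$ be a cube containing $K$. By the bipolar theorem it suffices to prove, for each such $Y$,
that $\mathcal{C}$ contains
\[
  K_Y = \{ v \in P \mid \langle v, u \rangle \le 1 \ \forall u \in Y \}.
\]

Replace the inequalities defining $Y$ with equations $g_i(u) = s_i^2$. Introduce a new variable for each intermediate
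result in the evaluation of these polynomials, and a copy of each variable that has to be squared. We get a system in
$t = (u, \ldots) \in \R^n$ in which every equation is either affine or has the form $t_{i_1} = t_{i_2} t_{i_3}$ with three
distinct indices. The sum $H(t)$ of the squares of the residuals has degree at most two in each variable, and the
projection of its zero set to $\R^m$ is $Y$.

Embed $\R^n$ into the torus $(S^1)^n$ by inverse stereographic projection in each variable. The functions
$\varphi = \dist(u, Y) / \Omega$ and $\psi = H / \Omega$ extend to continuous semialgebraic functions on the torus. The
function $\varphi$ vanishes at all the added points, since $\Omega(t) \ge 1 + \| t \|^2$. Hence every zero of $\psi$ is a
zero of $\varphi$. For such a pair of functions on a compact semialgebraic set the \L{}ojasiewicz inequality
\cite[Cor.~2.6.7]{BochnakCosteRoy} gives $\varphi^{\mu} \le \gamma_0 \psi$ with some $\mu, \gamma_0 > 0$. As $\varphi$ is
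bounded, we can take $\mu = 2^j$ with $j \ge 1$.

Let $\| v \| \le \rho$ on $P$. If $v \in K_Y$, then $\langle v, u \rangle - 1 \le \rho \dist(u, Y)$ for all $u$, and
therefore
\[
  \max\Big\{ \frac{\langle v, u \rangle - 1}{\Omega(t)}, 0 \Big\}^{\mu} \le \gamma_0 \rho^{\mu} \frac{H(t)}{\Omega(t)}
  \quad \forall t \in \R^n.
\]
Conversely, if $v \in P$ satisfies this inequality, then evaluating it at the zeros of $H$ shows that $v \in K_Y$. The map
$q_v(t) = (\langle v, u \rangle - 1, H(t))$ depends affinely on $v$, and $q_v / \Omega$ is bounded uniformly in $v \in P$.
Take $D$ as in \eqref{eq:Cusp} with $\gamma = \gamma_0 \rho^{\mu}$ and sufficiently large $R$. Then
$K_Y = \{ v \in P \mid q_v \in E_n(D) \}$, and this set belongs to $\mathcal{C}$ by Steps~1 and 2 and \eqref{eq:Pullback}.
\end{proof}

\begin{remark}
Theorems~\ref{thrm:Main} and \ref{thrm:Universal} concern exact descriptions of the whole subdifferential. They say
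nothing against approximating it, or against computing individual subgradients, for which the inclusions of
\cite{Dolgopolik} suffice.
\end{remark}

\end{document}
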